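# Exact Elimination of Fast Dissipative States from Maximization Control Problems with Non-Concave Hamiltonian

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that fast dissipative states can be removed from a discounted infinite horizon control problem without any error, even if the Hamiltonian is not concave and the value function is not differentiable. The problem has $k$ slow states and a fast state in a Hilbert space. We require bounded data, a smooth maximized Hamiltonian, dissipation that outweighs the non-concavity in the fast state, convexity and growth conditions in the slow costate, and a sufficiently small ratio $\varepsilon>0$ of the time scales. The problem then has exactly the same value as a variational problem with $k$ states, in which the initial fast state is a constant parameter. Its optimal solutions are precisely the Pontryagin extremals generated by the solutions of that problem. Consequently, the value can be approximated uniformly to every order in $\varepsilon$, and bounded optimal paths converge if $k=1$ and obey the Poincaré-Bendixson alternative if $k=2$.

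**Keywords:** optimal control, sufficient optimality conditions, dissipativity, singular perturbations, Skiba points

## 1 Introduction

An extremal of a control problem need not be optimal. The classical remedy is concavity of the Hamiltonian, as in the theorems of Mangasarian [1] and Arrow [2]. Starting from the direct conditions of Leitmann and Stalford [3], Feichtinger, Novak and Veliov [4] showed that dissipativity of the dynamics can replace concavity. Agrachev [5] obtained a related result for mechanical systems under a curvature bound.

These conditions require the non-concavity to be weak in every direction. In many economic models, however, several extremals compete, and some initial states, the Skiba points, have more than one optimal trajectory [6, 7]. Optimality is then decided from a phase diagram or from the Hamilton-Jacobi-Bellman equation, which is practical only with very few states. This raises the following question. If conditions like those of [4] hold for only some of the states, can these states be removed from the search for the global optimum?

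We show that they can, provided that they are sufficiently fast and assumptions (A1)–(A3) below hold. Let $z\in\mathbf R^k$ be the slow state and $y$ the fast one. If the limit Hamiltonian is strongly convex in the slow costate, the result for the value function reads

$$V(z,y)=\max_{\zeta(0)=z}\int_0^\infty e^{-rt}L(\zeta(t),\dot\zeta(t),y)\,dt .$$

This is an identity for each small positive $\varepsilon$. The integrand $L$ is constructed from the data without solving any non-concave problem, and $y$ is constant on the right-hand side. The two problems have the same Skiba points. A variant covers slow states on which no control acts directly.

Singular perturbation theory provides convergence to a reduced problem as $\varepsilon\to0$, in greater generality than ours [8, 9], and asymptotic expansions under regularity assumptions [10]. Suboptimal reductions of parabolic problems are developed in [11]. The closest exact results known to us are the slow-fast decompositions of Su, Gajic and Shen [12], for linear-quadratic problems, and of Fridman [13], for smooth solutions of the Hamilton-Jacobi equation near an equilibrium. They do not compare competing extremals.

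We use invariant manifolds and fast fibres as in Fenichel [14], together with their symplectic properties, cf. [15, 16]. The new step is to reduce to a plane $y=\mathrm{const}$ rather than to the slow manifold. The value functions of the reduced problems on these planes then fit together into a verification function for the whole problem.

Section 2 constructs the reduced Hamiltonian. Section 3 contains the main result and its consequences. Section 4 applies it to a model of technology and capital accumulation.

## 2 The reduced Hamiltonian

Consider the problem

$$\max\int_0^\infty e^{-rt}g_0(z,y,u)\,dt, \tag{1}$$

$$\dot z=f(z,y,u),\qquad \varepsilon\dot y=-Ay+g(z,y,u),\qquad u(t)\in U, \tag{2}$$

where $r>0$, $z\in\mathbf R^k$, the controls are measurable, and $U$ is a separable metric space. The state $y$ lies in the ball $B=\{|y|<\rho\}$ of a separable Hilbert space $Y$. The operator $-A$ generates a strongly continuous semigroup with $\|e^{-tA}\|\le e^{-\delta t}$, where $\delta>0$. Equations containing $A$ or $A^*$ are understood in the mild sense, forward or backward in time, respectively.

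The functions $g_0,f,g$ and their first derivatives in $(z,y)$ are continuous, bounded, and Lipschitz in $(z,y)$ uniformly in $u$. They may depend on $\varepsilon\in[0,\varepsilon_1]$, with uniform bounds. The optimal value is denoted by $V(z,y)$.

We write the costate as $(q,\varepsilon\mu)$, put $w=(z,q)$, and define

$$h(w,y,\mu)=\sup_{u\in U}\{g_0+\langle q,f\rangle+\langle\mu,g\rangle\}. \tag{3}$$

The assumptions on $h$ concern a region $\mathcal D=\{z\in\mathbf R^k,\ |q|<R,\ |y|<\rho,\ |\mu|<\sigma\}$.

**(A1)** For some $\rho_0\in(0,\rho)$ we have $\langle g(z,y,u),y\rangle\le\delta\rho_0|y|$. On $\mathcal D$ the supremum in (3) is attained at a continuous function $\hat u(w,y,\mu)$. The function $h$ is $C^\infty$ there, jointly with $\varepsilon$, and each of its derivatives is bounded.

**(A2)** There are $\beta,\gamma>0$ and $\sigma_0<\sigma$ such that $|h_y(w,y,0)|\le\delta\sigma_0$ and, on $\mathcal D$,

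$$\langle h_{\mu y}e,e\rangle\le0\ \ (e\in Y),\qquad h_{yy}\le\beta I,\qquad h_{\mu\mu}\le\gamma I,\qquad \beta\gamma<\delta^2. \tag{4}$$

By (A1), admissible trajectories satisfy $|y(t)|\le\max\{|y(0)|,\rho_0\}$. Conditions (4) are of the type introduced in [4], but concern $y$ only. The number $\beta$ bounds the non-concavity, $\gamma$ bounds the response of the dynamics to the shadow price, and the dissipation must dominate their product. Note that $h_{\mu\mu}\ge0$ by (3). Moreover, the first derivatives of $h$ in $(w,y,\mu)$ equal those of the expression in braces at any maximizing control.

Fix $R_2<R$ and a smooth function $\chi:\mathbf R^k\to[0,1]$, compactly supported in $|q|<R$ and equal to one for $|q|\le R_2$. From now on we replace $q$ by $\chi(q)q$ in $h$. This defines $h$ for all $q$ and preserves (A2). The canonical system is

$$\dot z=h_q,\quad \dot q=rq-h_z,\quad \varepsilon\dot y=-Ay+h_\mu,\quad \varepsilon\dot\mu=(A^*+\varepsilon r)\mu-h_y. \tag{5}$$

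The usual limit Hamiltonian, formed with the data at $\varepsilon=0$, is

$$H_0(z,q)=\sup\{g_0+\langle q,f\rangle:\ y\in B\cap D(A),\ u\in U,\ Ay=g(z,y,u)\}.$$

**Theorem 1** *Assume (A1) and (A2), and let $m\ge3$. There are $\varepsilon_0>0$ and $C$ such that the following holds for $0<\varepsilon\le\varepsilon_0$.*

*(i) For each initial point $(w,y)\in\mathbf R^{2k}\times B$, system (5) has exactly one solution on $[0,\infty)$ with $y(t)\in B$ and $|\mu(t)|<\sigma$. It satisfies $\mu(t)=M(w(t),y(t))$ for a function $M$ with $|M|\le\sigma_0$. We write $(w(t),y(t))=\varphi_t(w,y)$.*

*(ii) The function*

$$\bar H(w,y)=h(w,y,M(w,y))-\langle Ay,M(w,y)\rangle,\qquad y\in B\cap D(A), \tag{6}$$

*extends to a $C^m$ function of $(w,y,\varepsilon)\in\mathbf R^{2k}\times B\times[0,\varepsilon_0]$. It is bounded, with its derivatives up to order $m$, for $|q|\le R$. It equals $H_0(w)$ for $\varepsilon=0$ and $|q|\le R_2$.*

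*(iii) Keep $y$ fixed at its initial value. The solution $\bar w=(\bar z,\bar q)$ of*

$$\dot{\bar z}=\bar H_q(\bar w,y),\qquad \dot{\bar q}=r\bar q-\bar H_z(\bar w,y),\qquad \bar w(0)=w, \tag{7}$$

*exists for all $t\ge0$ and satisfies*

$$|\bar w(t)-w(t)|\le C\varepsilon,\qquad \bar H_y(\bar w(t),y)=\varepsilon\Big(r-\frac d{dt}\Big)M(\bar w(t),y). \tag{8}$$

*(iv) If $|q(t)|<R_2$ for all $t$, then any measurable control attaining the supremum in (3) along the solution produces the trajectory $(z(t),y(t))$. Its objective value is $\bar H(w,y)/r$.*

An admissible pair as in (iv) will be called an *extremal generated by* $q=q(0)$.

The function $M$ expresses the shadow price of the fast state through the states and the $k$ remaining shadow prices. Substituting it into the Bellman equation leaves no derivative with respect to $y$. This is the reason why $y$ will become a parameter.

In the proof we use the fast time $\tau=t/\varepsilon$, and a prime denotes $d/d\tau$. Let $C_\lambda$ be the space of continuous functions with finite norm $\|\xi\|_\lambda=\sup_{\tau\ge0}e^{-\lambda\tau}|\xi(\tau)|$. The letters $c,C$ denote positive constants independent of $\varepsilon$.

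**Lemma 1** *Let $E,P,G$ be bounded norm-continuous operator functions, with $P,G$ self-adjoint, $\langle Ee,e\rangle\le0$, $P\le\beta I$ and $0\le G\le\gamma I$, where $\beta\gamma<\delta^2$. There is $\nu>0$ such that, for $|\lambda|\le\nu$ and small $\varepsilon\ge0$, the system*

$$\xi'=(E-A)\xi+G\eta+a,\qquad \eta'=(A^*-E^*+\varepsilon r)\eta-P\xi+b$$

*has exactly one solution in $C_\nu$ for given $\xi(0)$ and $(a,b)\in C_\lambda$. It satisfies*

$$\|(\xi,\eta)\|_\lambda\le C\big(|\xi(0)|+\|(a,b)\|_\lambda\big).$$

*The constants depend only on $r,\delta,\beta,\gamma$ and the bounds on $E,P,G$.*

**Proof.** We may take $\varepsilon=0$, since the term $\varepsilon r\eta$ is then handled by a Neumann series. For $a=b=0$ we have

$$\langle\xi,\eta\rangle'=\langle G\eta,\eta\rangle-\langle P\xi,\xi\rangle,$$

$$(|\xi|^2)'\le-\delta|\xi|^2+\frac\gamma\delta\langle G\eta,\eta\rangle,\qquad (|\eta|^2)'\ge\delta|\eta|^2-C|\xi|^2.$$

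Here we used $|G\eta|^2\le\gamma\langle G\eta,\eta\rangle$. For mild solutions these relations hold in integrated form, as is seen by applying $n(n+A)^{-1}$ to $\xi$ and its adjoint to $\eta$.

Put $\Psi=\langle\xi,\eta\rangle-(\delta/\gamma)|\xi|^2+c_1|\eta|^2$ with a small $c_1>0$. Since $\delta^2/\gamma>\beta$, we obtain, now with the forcing included,

$$\Psi'\ge c|(\xi,\eta)|^2-C|(a,b)|^2,\qquad \Psi(0)\ge-C|\xi(0)|^2.$$

Multiply by $\phi(\tau)=e^{-3\nu|\tau-\tau_0|}$ and integrate by parts. If $\nu\le\delta/3$ is small enough, the term containing $\phi'$ is absorbed. Every solution in $C_\nu$ therefore satisfies

$$\int_0^\infty\phi\,|(\xi,\eta)|^2d\tau\le Ce^{2\lambda\tau_0}\big(|\xi(0)|+\|(a,b)\|_\lambda\big)^2.$$

Variation of constants, forward for $\xi$ and backward for $\eta$, and the Cauchy-Schwarz inequality give the required bound at $\tau_0$. This also proves uniqueness.

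The bound remains valid when $E,P,G$ are multiplied by $s\in[0,1]$. For $s=0$ the solution is explicit, so existence follows by the method of continuity. Q.E.D.

**Proof of Theorem 1.**

*Step 1: existence.* Prescribe a continuous function $w(\tau)$, and consider the last two equations in (5), in fast time, with $h$ replaced by $sh$, $s\in[0,1]$. The assumptions give $\langle h_\mu,y\rangle\le\delta\rho_0|y|$ and $\langle h_y,\mu\rangle\le\delta\sigma_0|\mu|$. Hence

$$(|y|^2)'\le2\delta|y|(\rho_0-|y|),\qquad (|\mu|^2)'\ge2\delta|\mu|(|\mu|-\sigma_0).$$

Thus a solution that stays in the open balls satisfies $|y|\le\max\{|y(0)|,\rho_0\}$ and $|\mu|\le\sigma_0$.

The set of $s$ for which such a solution exists contains zero. It is open by Lemma 1 with $\lambda=0$ and the implicit function theorem. The difference of two solutions satisfies the system of Lemma 1, with the second derivatives of $h$ averaged along a segment. Solutions for $s$ and $\tilde s$ therefore differ by at most $C|s-\tilde s|$, so the set is also closed. For $s=1$ the same argument gives uniqueness and

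$$\|\Delta(y,\mu)\|_\lambda\le C\big(|\Delta y(0)|+\|\Delta w\|_\lambda\big),\qquad |\lambda|\le\nu, \tag{9}$$

where $\Delta$ denotes the difference of two solutions.

The remaining equation is $w(\tau)=w(0)+\varepsilon\int_0^\tau N$, where $N=(h_q,rq-h_z)$ is globally Lipschitz. Fix $\lambda=\nu/(m+3)$. For small $\varepsilon$, every solution belongs to $C_\lambda$, and by (9) the right-hand side is a contraction in this space. Denote the resulting solution of (5) by $\Gamma(\tau;w,y,\varepsilon)$, and put $M(w,y)=\mu(0)$. Uniqueness implies (i). In fast time this construction includes $\varepsilon=0$.

*Step 2: smoothness.* We use a scale of weighted spaces, as in [17]. By Lemma 1 and the same contraction, the linearization of the whole system is uniquely solvable in each $C_{j\lambda}$, $1\le j\le m+3$, for given initial values of $(w,y)$ and forcing in that space. The bounds are uniform.

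A formal derivative of $\Gamma$ of order $j$ in $(w,y,\varepsilon)$ solves this linear system. Its forcing consists of products of lower derivatives, of total order at most $j$, with bounded coefficients. The first $\varepsilon$-derivative also has the term $N(\Gamma)$, whose $C_\lambda$ norm is at most $C(1+|q(0)|)$. By induction, the formal derivative is bounded in $C_{j\lambda}$.

The remainder in the first-order Taylor formula for the derivative of order $j-1$ solves the same system. Its forcing is quadratic in the increment in the norm of $C_{(j+1)\lambda}$. Hence the formal derivatives are true derivatives for $j\le m+2$. In particular, $M$ is $C^{m+1}$. Its derivatives in $(w,y)$ are bounded, and those involving $\varepsilon$ are bounded for bounded $q$.

*Step 3: fast fibres.* On $\mathbf R^{2k}\times B$ consider the forms

$$\Lambda=\langle q,dz\rangle+\varepsilon\langle M,dy\rangle,\qquad \omega=d\Lambda.$$

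For tangent vectors $\theta=(\theta_z,\theta_q,\theta_y)$ and $\tilde\theta$, this means

$$\omega(\theta,\tilde\theta)=\langle\theta_q,\tilde\theta_z\rangle-\langle\tilde\theta_q,\theta_z\rangle+\varepsilon\langle DM\,\theta,\tilde\theta_y\rangle-\varepsilon\langle DM\,\tilde\theta,\theta_y\rangle.$$

Differentiation along the linearization of (5), in which the terms with $A$ cancel as in Lemma 1, gives

$$\omega(\theta,\tilde\theta)=e^{-rt}\omega(D\varphi_t\theta,D\varphi_t\tilde\theta). \tag{10}$$

Given $e\in Y$, solve the linearized system with initial $y$-component $e$, but integrate its $w$-equation from $\tau=\infty$. By Lemma 1 this is a contraction in $C_{-\nu}$ for small $\varepsilon$, and the solution has norm at most $C|e|$. By uniqueness in $C_\lambda$, it equals $D\Gamma\,\theta^e$, where $\theta^e$ is its initial $(w,y)$-component.

Since $\lambda<\nu$, letting $t\to\infty$ in (10) yields $\omega(\theta^e,\cdot)=0$. Testing this with vectors whose $y$-component vanishes determines $\theta^e$. Thus

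$$\theta^e=(-\varepsilon M_q^*e,\ \varepsilon M_z^*e,\ e),\qquad \omega(\theta^e,\cdot)=0,\qquad \|D\Gamma\,\theta^e\|_{-\nu}\le C|e|. \tag{11}$$

Say that two initial points lie in the same *fibre* if $\Delta\Gamma\in C_{-\nu}$. In that case $\Delta w(\tau)=-\varepsilon\int_\tau^\infty\Delta N$, and (9) gives

$$\|\Delta w\|_{-\nu}\le C\varepsilon|\Delta y(0)|,\qquad \|\Delta\Gamma\|_{-\nu}\le C|\Delta y(0)|. \tag{12}$$

So a fibre meets each plane $\mathbf R^{2k}\times\{\tilde y\}$ at most once. By (11), integral curves of $\theta^e$ stay in one fibre. Taking $e=\tilde y-y$ and integrating for unit time shows that the fibre of $(w,y)$ does meet this plane. Denote the intersection by $(\Pi_{\tilde y}(w,y),\tilde y)$.

The map $\Pi$ is obtained from an ordinary differential equation in $\mathbf R^{2k}$ whose right-hand side is $C^m$ and of order $\varepsilon$. It is therefore $C^m$ in all variables, and $D_w\Pi=I+O(\varepsilon)$.

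*Step 4: the Hamiltonian.* For $y\in D(A)$, the right derivative of $\varphi_t(w,y)$ at $t=0$ is

$$X=\big(h_q,\ rq-h_z,\ (h_\mu-Ay)/\varepsilon\big).$$

For $e\in D(A)$, the last equation in (5) gives

$$\varepsilon\langle DM\,X,e\rangle=\langle M,Ae\rangle+\langle\varepsilon rM-h_y,e\rangle.$$

Substitution into $\omega$ and differentiation of (6) show that

$$\omega(X,\theta)=r\Lambda(\theta)-d\bar H(\theta) \tag{13}$$

whenever $\theta_y\in D(A)$. Together with (11), this gives

$$d\bar H(\theta^e)=r\Lambda(\theta^e)=\varepsilon r\langle M-M_qq,e\rangle. \tag{14}$$

Integrate (14), with $e=y$, along the curve $(w_s,sy)$, where $w_s=\Pi_{sy}(w,y)$. We obtain

$$\bar H(w,y)=h(w_0,0,M(w_0,0))+\varepsilon r\int_0^1\langle(M-M_qq)(w_s,sy),y\rangle\,ds. \tag{15}$$

The operator $A$ no longer appears, and (15) is the extension claimed in (ii). By density, (13) holds for all $\theta$ when $y\in D(A)$, and (14) holds for all $y$ and $e$. Written out, (14) is

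$$\bar H_y=\varepsilon\big[rM-M_z\bar H_q-M_q(rq-\bar H_z)\big],$$

which is the second relation in (8).

*Step 5: the reduced flow and the objective value.* Since $\varphi_t$ maps fibres into fibres, the maps $\bar\varphi_t(w)=\Pi_y\varphi_t(w,y)$ form a semiflow for each fixed $y$.

Let $y\in D(A)$. The generator of this semiflow is the $w$-component of $X-\theta^e$, where $e=X_y$. By (11), the vector $X-\theta^e$ satisfies (13) in place of $X$. Its $y$-component is zero, so restricting (13) to the plane identifies it with the vector field in (7). Thus $\bar w(t)=\bar\varphi_t(w)$ solves (7). For general $y$, pass to the limit in the integral form of (7). The first relation in (8) now follows from (12).

For $y\in D(A)$, the identity $\varphi_{t+s}=\varphi_t\circ\varphi_s$ shows that the solution has the continuous right derivative $D\varphi_tX$. It is therefore $C^1$, and $y(t)\in D(A)$ for all $t$. Put $\ell=h-\langle q,h_q\rangle-\langle\mu,h_\mu\rangle$. Taking $\theta=X$ in (13) gives $d\bar H(X)=r(\bar H-\ell)$. Hence

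$$\bar H(w,y)=r\int_0^Te^{-rt}\ell\,dt+e^{-rT}\bar H(\varphi_T(w,y)).$$

This extends to all $y\in B$ by continuity. For $|q|<R_2$, any maximizing control satisfies $f=h_q$, $g=h_\mu$ and $g_0=\ell$. Letting $T\to\infty$ proves (iv).

*Step 6: the limit.* Let $\varepsilon=0$ and $|q|\le R_2$. By (15), $\bar H$ is independent of $y$, and (6) remains true by continuity. If $Ay=g(z,y,u)$, then (3) and (6) give $\bar H\ge g_0+\langle q,f\rangle$.

In fast time $w$ is now constant. By (9) with $\lambda=-\nu$, the semiflow $y(0)\mapsto y(\tau)$ is a contraction of the ball $|y|\le\rho_0$ for large $\tau$. It therefore has an equilibrium $\bar y(w)$. There $A\bar y=h_\mu$, and the last inequality is an equality for $u=\hat u$. Thus $\bar H=H_0$. Q.E.D.

## 3 Verifying global optimality in the reduced problem

Theorem 1 relates the extremals of two systems. To relate their global maxima we make one more assumption, which concerns only the limit Hamiltonian.

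**(A3)** There are a symmetric matrix $S\ge0$ and numbers $\alpha>0$, $R_0\in(0,R)$ such that the function

$$K_0(\zeta,q)=H_0(\zeta-Sq,q)+\frac r2\langle Sq,q\rangle$$

satisfies $\partial_q^2K_0\ge\alpha I$ for $|q|<R$. Moreover, at each point with $R_0\le|q|<R$,

$$K_0(\zeta,q)\ge\sup K_0(\cdot,0)+\alpha\quad\text{or}\quad \langle\partial_\zeta K_0(\zeta,q),q\rangle\le r|q|^2-\alpha. \tag{16}$$

Choose $R_0<R_1<R_2<R$, take $\bar H$ from Theorem 1, and define

$$K(\zeta,q,y)=\chi(q)\Big[\bar H(\zeta-Sq,q,y)+\frac r2\langle Sq,q\rangle\Big]+\psi(q).$$

Here $\psi\ge0$ is smooth and convex, vanishes for $|q|\le R_1$, and is quadratic near infinity. We take $\psi$ and its Hessian so large for $|q|\ge R_2$ that $K>\sup K(\cdot,0,\cdot)$ and $K_{qq}\ge\alpha I$ there. For $|q|\le R_2$ we have $K=K_0+\psi+O(\varepsilon)$ in $C^2$. Hence $K$ is uniformly strongly convex in $q$ for small $\varepsilon$. Put

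$$L(\zeta,v,y)=\min_q\{K(\zeta,q,y)-\langle q,v\rangle\}.$$

The *reduced problem* is

$$W(z,y)=\max\Big\{\int_0^\infty e^{-rt}L(\zeta,\dot\zeta,y)\,dt-\frac12\langle Sa,a\rangle:\ a\in\mathbf R^k,\ \zeta(0)=z+Sa\Big\}, \tag{17}$$

where $\zeta:[0,\infty)\to\mathbf R^k$ is locally absolutely continuous. Let $Q(z,y)$ be the set of initial costates $q=-L_v(\zeta(0),\dot\zeta(0),y)$ of its solutions.

**Theorem 2** *Assume (A1)–(A3). There is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and every initial state $(z,y)\in\mathbf R^k\times B$:*

*(i) Problems (1)–(2) and (17) both have solutions, and $V(z,y)=W(z,y)$.*

*(ii) Every $q\in Q(z,y)$ generates an extremal. An admissible pair is optimal if and only if it is an extremal generated by some $q\in Q(z,y)$.*

*(iii) If $S=0$, this correspondence is a bijection between the optimal trajectories of the two problems. In particular, they have the same Skiba points.*

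We comment on the assumptions before giving the proof. The basic case is $S=0$. Then (A3) holds if $H_0$ is strongly convex in $q$ and large near $|q|=R$, as is typical when all slow directions are controlled. No concavity in $z$ is needed.

The matrix $S$ allows for uncontrolled directions. With $S=sI$,

$$\partial_q^2K_0=\partial_q^2H_0+s\,(rI-\partial_z\partial_qH_0-\partial_q\partial_zH_0)+O(s^2),$$

so discounting and dissipation can supply the missing convexity. Linear canonical changes are used to reveal convexity in a different setting in [18]. Condition (16) only serves to keep the costate away from the cut-off.

The number $\varepsilon_0$ depends on the constants in the assumptions, and not otherwise on $A$ or on the dimension of $Y$. We do not compute it. The theorem does not cover problems without separated time scales, or those in which switching of control constraints makes $h$ nonsmooth on $\mathcal D$.

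**Proof of Theorem 2.**

*Step 1: the reduced problem.* The function $L$ is strongly concave in $v$ and has bounded second derivatives. The derivatives $L_\zeta=K_\zeta$ and $L_y=K_y$ are bounded, and

$$-C(1+|v|^2)\le L\le C-c|v|^2.$$

We may restrict $a$ to the range of $S$. The direct method then gives a solution of (17). With $q=-L_v$, its Euler equation is

$$\dot\zeta=K_q,\qquad \dot q=rq-K_\zeta. \tag{18}$$

Denote the integral in (17) by $J(\zeta,y)$. Taylor's formula and (18) give

$$\begin{aligned}J(\zeta+(1-t)_+\Delta z,\ y+\Delta y)\ge{}&J(\zeta,y)+\langle q(0),\Delta z\rangle+\int_0^\infty e^{-rt}\langle K_y,\Delta y\rangle\,dt\\&-C(|\Delta z|^2+|\Delta y|^2).\end{aligned} \tag{19}$$

Each tail of $\zeta$ maximizes $J$ among paths with the same initial point, and these maximal values are uniformly bounded. Applying (19) to the tails, with $|\Delta z|=1$ and $\Delta y=0$, shows that $q(t)$ is bounded.

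Along (18) we have $\frac d{dt}(e^{-rt}K)=-re^{-rt}L$. Since $L\le K(\zeta,0,y)$, it follows that

$$K(\zeta(t),q(t),y)=rJ(\zeta(t+\cdot),y)\le\sup K(\cdot,0,y). \tag{20}$$

Hence $|q(t)|<R_2$. For small $\varepsilon$, (20) also excludes the first alternative in (16). The second alternative gives $\frac d{dt}|q|^2\ge\alpha$ whenever $|q|\ge R_0$. As $q$ is bounded, we conclude that $|q(t)|<R_0$ for all $t$.

In the region $|q|\le R_1$, the substitution $\bar z=\zeta-Sq$ transforms (18) into (7). Optimality in $a$ gives $Sa=Sq(0)$, so $\bar z(0)=z$ and $\langle Sa,a\rangle=\langle Sq(0),q(0)\rangle$. By (8), the integral in (19) equals $\varepsilon\langle M(z,q(0),y),\Delta y\rangle$. Thus every $q\in Q(z,y)$ satisfies

$$rW(z,y)=\bar H(z,q,y), \tag{21}$$

$$W(z+\Delta z,y+\Delta y)\ge W(z,y)+\langle q,\Delta z\rangle+\varepsilon\langle M(z,q,y),\Delta y\rangle-C(|\Delta z|^2+|\Delta y|^2). \tag{22}$$

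Applying (22) in both directions along a finely divided segment shows that $W$ is Lipschitz, with constant $R_0$ in $z$ and $\varepsilon\sigma_0$ in $y$.

Conversely, a solution of (7) with $|\bar q(t)|\le R_1$ for all $t$ gives a competitor in (17), with $a=\bar q(0)$ and objective value $\bar H(\bar w(0),y)/r$. If it satisfies (21), then $\bar q(0)\in Q(z,y)$.

*Step 2: sufficiency.* Let $q\in Q(z,y)$. By (8), the corresponding solution of (5) has $|q(t)|\le R_0+C\varepsilon\le R_1$. By Theorem 1(iv) and (21), $q$ generates an extremal with objective value $W(z,y)$.

Now take any admissible $(z(t),y(t),u(t))$. Put $I_n=n(n+A)^{-1}$ and $y_n=I_ny$. Then $y_n(t)\in B\cap D(A)$, the function $y_n$ is Lipschitz, and

$$\varepsilon\dot y_n=-Ay_n+I_ng(z,y,u)\quad\text{a.e.}$$

Consider a time at which $z$, $y_n$ and $W(z,y_n)$ are differentiable. Choose $q\in Q(z(t),y_n(t))$ and put $\mu=M(z(t),q,y_n(t))$. Using (22) for time increments of both signs gives

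$$\frac d{dt}W(z,y_n)=\langle q,f(z,y,u)\rangle+\langle\mu,-Ay_n+I_ng(z,y,u)\rangle.$$

On the other hand, (21), (6) and (3) give

$$rW(z,y_n)\ge g_0(z,y_n,u)+\langle q,f(z,y_n,u)\rangle+\langle\mu,-Ay_n+g(z,y_n,u)\rangle.$$

The terms containing $A$ cancel on subtraction. Therefore

$$g_0(z,y,u)+\Big(\frac d{dt}-r\Big)W(z,y_n)\le C\big(|y_n-y|+|(I_n-I)g(z,y,u)|\big).$$

The right-hand side is bounded and tends to zero pointwise. Multiply by $e^{-rt}$, integrate, and let $n\to\infty$. The objective value of the pair is at most $W(z(0),y(0))$. This proves (i) and the sufficiency in (ii).

*Step 3: necessity.* Let $x(t)=(z(t),y(t))$ and $u(t)$ be optimal, and fix $T>0$. Let $\Phi_T$ be a quadratic minorant of $W$ at $x(T)$, as given by (22). For $t\le T$, let $\Phi(t,x)$ be the current-value payoff obtained from the state $x$ at time $t$, with the control $u$ and the terminal payoff $\Phi_T$. Since $W=V$, we have $\Phi(t,\cdot)\le W$, with equality at $x(t)$. The gradient $(q^T(t),\varepsilon\mu^T(t))$ of $\Phi(t,\cdot)$ at $x(t)$ therefore satisfies

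$$|q^T(t)|\le R_0,\qquad |\mu^T(t)|\le\sigma_0.$$

The pair also solves the problem on $[0,T]$ with free endpoint and terminal payoff $\Phi_T$. The maximum principle for such problems (see [19, Ch. 4]) states that this gradient solves the adjoint equation and that $u(t)$ maximizes the Hamiltonian almost everywhere. By the above bounds, we obtain a solution of (5) on $[0,T]$.

At time $T$ we have $\mu^T=M$, so the solution can be continued to $[0,\infty)$ as in Theorem 1(i). By uniqueness it is the solution starting from $(z(0),q^T(0),y(0))$.

Let $T\to\infty$ along a sequence for which $q^T(0)\to q$. By continuous dependence, the given pair is an extremal generated by $q$, with $|q(t)|\le R_0$. Its optimality and Theorem 1(iv) give (21), and (8) gives $|\bar q(t)|\le R_1$. By the last paragraph of Step 1, $q\in Q(z(0),y(0))$.

*Step 4: the bijection.* Let $S=0$. By (18), the solutions $\zeta$ of (17) correspond bijectively to $Q(z,y)$. Suppose that two elements of this set generate the same trajectory of (2). Since $D_w\Pi=I+O(\varepsilon)$, the corresponding solutions of (7) satisfy $|\Delta\bar z(t)|\le C\varepsilon|\Delta\bar q(t)|$. On the other hand, $\Delta\bar z(0)=0$, and strong convexity gives, for $0\le t\le1$,

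$$\langle\Delta\bar z(t),\Delta\bar q(0)\rangle\ge(ct-Ct^2)|\Delta\bar q(0)|^2,\qquad |\Delta\bar q(t)|\le C|\Delta\bar q(0)|.$$

Fix $t$ with $ct-Ct^2>0$. For small $\varepsilon$ these inequalities force $\Delta\bar q(0)=0$. Q.E.D.

The kinks of $V$ generally move with $\varepsilon$, which obstructs a uniform power series for $V$. Theorem 2 allows us to expand the Hamiltonian instead.

**Corollary 1** *Assume (A1)–(A3), let $j\ge0$, and take $m\ge j+3$. Let $W^j$ be the value of (17) when $K$ is replaced by its Taylor polynomial of degree $j$ in $\varepsilon$. Then, for small $\varepsilon$,*

$$\sup_{\mathbf R^k\times B}|V-W^j|\le C_j\varepsilon^{j+1}.$$

**Proof.** By Theorem 1(ii), the two Hamiltonians differ uniformly by $O(\varepsilon^{j+1})$. So do the integrands, and hence the values. Now use $V=W$. Q.E.D.

The Taylor coefficients are obtained from the fast system with $w$ frozen and from the linear systems in Step 2 of the proof of Theorem 1. They do not depend on the cut-offs for $|q|\le R_1$.

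The next result transfers the classical theory of one-state problems [20], and the Poincaré-Bendixson theorem, to problems with arbitrarily many fast states.

**Corollary 2** *Under the hypotheses of Theorem 2, consider an optimal trajectory with bounded $z(t)$. If $k=1$, it converges to a steady state. If $k=2$, its limit set contains a steady state or is a periodic orbit.*

**Proof.** Let $y$ be the initial fast state and $\zeta$ the corresponding solution of (17), which is bounded by (8). Let $\mathcal V(\xi)$ be the maximum of $J(\cdot,y)$ over paths starting at $\xi$. For $t\ge1$, varying the future of $\zeta$ as in (19), and its past on $[t-1,t]$ in the same way, gives

$$|\mathcal V(\xi)-\mathcal V(\zeta(t))-\langle q(t),\xi-\zeta(t)\rangle|\le C|\xi-\zeta(t)|^2.$$

Compare these expansions at $\zeta(t)$ and $\zeta(s)$ on a ball of radius $|\zeta(t)-\zeta(s)|$. This yields $|q(t)-q(s)|\le C|\zeta(t)-\zeta(s)|$ for $s,t\ge1$, which is Mather's graph property [21]. After a Lipschitz extension, $\zeta$ therefore solves an autonomous Lipschitz equation in $\mathbf R^k$. The two assertions consequently hold for the limit set $\Omega$ of $\bar w=(\zeta-Sq,q)$.

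For $w\in\Omega$ define

$$\Sigma(w)=\lim_{t\to\infty}\varphi_t(\bar\varphi_{-t}w,y).$$

The points $\varphi_s(\bar\varphi_{-t-s}w,y)$ and $(\bar\varphi_{-t}w,y)$ lie in one fibre. By (12), the limit is therefore uniform. Thus $\Sigma$ is continuous and $\varphi_t\circ\Sigma=\Sigma\circ\bar\varphi_t$.

Suppose that $\bar w(t_n)\to w$ with $t_n\to\infty$. By (12), the full solution at time $t_n$ is within $Ce^{-\nu t/\varepsilon}$ of $\varphi_t(\bar w(t_n-t),y)$. Letting first $n$ and then $t$ tend to infinity shows that it converges to $\Sigma(w)$. Hence the full solution is relatively compact and has the limit set $\Sigma(\Omega)$. Q.E.D.

## 4 An application to technology and capital accumulation

The example in [4] involves a productivity level, raised by research, and a depreciating capital stock. We consider a planner who controls both, with $k$ technologies and any number of capital goods. All variables are measured from reference levels. The problem is

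$$\max\int_0^\infty e^{-rt}\Big[F(z,y)-\frac12|u|^2-\frac12|v|^2\Big]dt,$$

$$\dot z=v,\qquad \varepsilon\dot y=-Ay+Du,\qquad |u|\le\bar u,\quad |v|\le\bar v.$$

Here $z$ is technology, $v$ is research, $y$ is capital, $u\in Y$ is investment, and $D$ is a bounded operator. The revenue $F$ is smooth on $\mathbf R^k\times Y$, bounded together with each derivative, and satisfies $F_{yy}\le\beta I$. For vintage capital one may take $Y=L_2(0,\infty)$ and $A=\partial_s+\delta$, where $s$ is age and the boundary value at $s=0$ is zero. The sufficiency theorem of [4] does not apply, because $z$ is not dissipative.

Suppose that

$$\beta\|D\|^2<\delta^2,\qquad \delta\bar u>\|D\|\sup|F_y|,\qquad \bar v^2>2(\sup F-\inf F). \tag{23}$$

Take $\rho>\|D\|\bar u/\delta$, $R=\bar v$, and $\sigma$ slightly larger than $\sup|F_y|/\delta$. The control bounds are then inactive on $\mathcal D$, and

$$h=F(z,y)+\frac12|q|^2+\frac12|D^*\mu|^2.$$

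Hence (A1) and (A2) hold. The limit Hamiltonian is

$$H_0=F_0(z)+\frac12|q|^2,\qquad F_0(z)=\max_{|u|\le\bar u}\Big\{F(z,A^{-1}Du)-\frac12|u|^2\Big\}.$$

Since $\inf F\le F_0\le\sup F$, the last inequality in (23) gives (A3) with $S=0$.

For small $\varepsilon$, an optimal policy therefore exists, without any compactness assumption on the semigroup. Its global optimality is decided by a problem in the $k$ technologies alone. With one technology, every bounded optimal path converges, whatever the number or age structure of the capital goods. If $D=\varepsilon D_1$, so that only the decay of capital is fast, the first inequality in (23) holds automatically for small $\varepsilon$.

Skiba points do occur in this class. Let $k=1$, let $F$ be even in $z$, and suppose that $F_0''(0)>r^2/4$. The second variation of the limit problem at $z\equiv0$ is

$$\int_0^\infty e^{-rt}\big(F_0''(0)\xi^2-\dot\xi^2\big)\,dt.$$

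It is positive for $\xi=e^{rt/2}\phi$ with a slowly varying nonzero $\phi$ of compact support in $(0,\infty)$. Thus $rW^0(0,y)>F_0(0)$. If the optimal trajectory from $(0,y)$ were unique, symmetry would give $z\equiv0$ and $q\equiv0$. Then (21) would imply $rV(0,y)=F_0(0)+O(\varepsilon)$, contradicting Corollary 1. So every $(0,y)$ with $y\in B$ is a Skiba point for small $\varepsilon$.

Finally, suppose that research reaches only some technologies directly. Let $\dot z=f(z)+D_0v$, where $f$ is smooth and bounded together with each derivative. Assume that

$$\sup_{z,\ |e|=1}\langle f'(z)e,e\rangle<r,\qquad \sup_{z,\ |e|=1,\ D_0^*e=0}\langle f'(z)e,e\rangle<\frac r2.$$

Now $H_0=F_0+\langle q,f\rangle+\frac12|D_0^*q|^2$. The first inequality gives the second alternative in (16) for large $R_0$, $R$ and $\bar v$. The second gives strong convexity of $K_0$ with $S=sI$ and a small $s>0$. Theorem 2(i)–(ii) and both corollaries therefore hold in this case as well.
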